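# Who Leads the Pack When Sampling Is Optimal? Limits of Agent Dynamics in Unified Distributed SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Ma and Eun showed that each agent in Unified Distributed SGD (UD-SGD) can reduce the limiting covariance by sampling its data more efficiently. We determine how far sampling can go when each of $N$ agents must walk on its own data graph. The best time-averaged mean-square error has order $\gamma_n^2$, where $\gamma_n$ is the step size, and its coefficient depends on the graphs' bottlenecks in three different ways. For independent agents, the squared bottlenecks add. For coordinated agents, the worst agent alone determines the worst-case error. If every agent's noise is nondegenerate, coordinated agents can pool their bottlenecks harmonically. On a common graph with a balanced bottleneck of size $b$, the three coefficients are $b^2/N$, $b^2/N^2$ and $b^2/N^4+1/N^2$. For fixed dimension and condition number, these orders are exact, with no logarithmic factors.

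## 1 Introduction

In distributed learning, $N$ agents minimize $f=\frac1N\sum_i f_i$ over $\mathbb R^d$. Here $f_i(\theta)=\sum_{v\in\mathcal X_i}\pi_i(v)F_i(\theta,v)$, and $\mathcal X_i$ is the finite dataset of agent $i$. The UD-SGD framework of Hu, Ma and Eun [1] is the iteration

$$\theta^i_{n+1}=\sum_{j=1}^N w_n(i,j)\big(\theta^j_n-\gamma_{n+1}\nabla F_j(\theta^j_n,X^j_n)\big),\tag{1}$$

where $\mathbf W_n=[w_n(i,j)]$ is doubly stochastic and $X^j_n$ is the point sampled by agent $j$. For independent ergodic Markov samplers, they prove that $\theta_n=\frac1N\sum_i\theta^i_n$ satisfies the central limit theorem (CLT)

$$\gamma_n^{-1/2}(\theta_n-\theta^*)\Rightarrow\mathcal N(0,\mathbf V),\qquad \mathbf V=N^{-2}\textstyle\sum_i\mathbf V_i.$$

Thus the speedup is linear in $N$, and improving any agent helps the whole system.

**Sampling on Graphs:** An agent with graph-structured data can only move to a neighbor of its current sample. Non-backtracking and self-repellent walks improve on the simple random walk in this setting [2, 3, 4]. Rotor walks [5] and true self-avoiding walks [6] estimate averages with error close to $1/n$.

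**Limitations of Existing Analyses:** The CLT cannot compare samplers once $\mathbf V=0$, and it excludes cooperation in sampling. The lower bound of [7] concerns a prescribed Markov chain.

Optimized sampling is better understood with unrestricted data access. Gradient balancing gives error of order $n^{-2}$, which is optimal among permutation methods [8, 9]. The closest work to ours is CD-GraB [10], where coordinated permutations give $\tilde O((Nn)^{-2})$. Its combinatorial counterpart is the colorful Steinitz lemma [11], which orders several sequences of vectors so that their joint partial sums are bounded independently of $N$. The sharp Euclidean bound for one sequence appears in [12]. All of these rearrange samples freely, which a walk cannot do.

Bottlenecks are known to limit the mixing of lifted and optimized chains [13, 14]. We ask how the bottlenecks of different agents combine in the optimization error.

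*Table 1: Comparison with earlier analyses.*

| Reference | Agents | Data access | Error | Lower bound over samplers |
|---|---|---|---|---|
| [1] | Independent | Markov chains | $\gamma_n\operatorname{tr}\mathbf V$ | No |
| [8, 9] | One | Unrestricted | $\tilde O(n^{-2})$ | Permutations |
| [10] | Coordinated | Unrestricted | $\tilde O((Nn)^{-2})$ | No |
| This work | Both types | Any connected graphs | $\gamma_n^2$, with graph dependence | All unbiased walks |

**Our Contributions:**

- For independent agents, the optimal worst-case error is governed by the *sum* of the squared bottlenecks (Theorem 3.1).
- For coordinated agents, it is governed by their *maximum* (Theorem 3.2). In this sense the worst agent does lead the pack. The proof gives a mean-square colorful Steinitz lemma for walks, with no loss in $N$ or in the graph sizes.
- When agents share noise directions, their *reciprocal* bottlenecks add (Theorem 3.3). The optimal speedup can then be $N^4$ (Corollary 4.1).

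## 2 Preliminaries

**Basic Notations:** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\mathbf J=\mathbf 1\mathbf 1^T/N$. The letters $c,C$ denote positive absolute constants. Initial parameters are deterministic.

**Assumption 2.1 (Losses).** Each $\nabla F_i(\cdot,v)$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex with minimizer $\theta^*$. The noise $g_i(v)=\nabla F_i(\theta^*,v)-\nabla f_i(\theta^*)$ satisfies $\|g_i(v)\|_1\le\sigma_i$ for given $\sigma_i>0$.

Individual losses may be nonconvex. We put

$$\kappa=L/\mu,\qquad \mathbf\Sigma_i=\sum_v\pi_i(v)g_i(v)g_i(v)^T,\qquad Z(x)=\sum_i g_i(x_i).$$

**Assumption 2.2 (Step size).** $\gamma_n=\gamma_\star n^{-a}$ with $\gamma_\star>0$ and $a\in(1/2,1]$. If $a=1$, then $\gamma_\star\ge2/\mu$.

Consequently, $\lambda_n=\gamma_{n+1}^{-1}-\gamma_n^{-1}$ lies in $[0,\mu/2]$ for large $n$.

**Assumption 2.3 (Data graphs).** Each $\mathcal X_i$ is the vertex set of a connected undirected graph with at least two vertices. The probabilities $\pi_i(v)$ are positive and rational.

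This includes uniform and degree-proportional targets. Unrestricted access corresponds to a complete graph.

**Bottlenecks:** Let $\partial A$ be the set of vertices outside $A$ that have a neighbor in $A$. Define

$$b_i(A)=\frac{\pi_i(A)\pi_i(A^c)}{\pi_i(\partial A)},\qquad b_i=\max_{\emptyset\ne A\subsetneq\mathcal X_i}b_i(A),\qquad \beta_i=\sigma_ib_i.$$

Taking $\pi_i(A)\ge1/2$ shows that $b_i\ge1/2$. We number the agents so that $\beta_1\ge\dots\ge\beta_N$.

**Model Description:** A *joint walk* is a sequence in $\prod_i\mathcal X_i$ in which, at each step, every coordinate stays put or moves along an edge. A *sampler* is a random joint walk $(X_n)$ such that

$$\frac1T\sum_{n<T}\mathbb P(X^i_n=v)\to\pi_i(v)\quad\text{for all }i,v.$$

It may use unlimited memory and may depend on the losses and iterates. A sampler is *independent* if its $N$ coordinate processes are independent and the law of $X^i_n$ tends to $\pi_i$. This covers the ergodic chains of [1] and uniformly random shuffling.

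We measure the error by

$$\mathcal E_T=\frac1T\sum_{n=1}^T\gamma_n^{-2}\,\mathbb E\|\theta_n-\theta^*\|^2.$$

The time average is needed because a periodic sampler can be unusually accurate at isolated times. A CLT with $\mathbf V\neq0$ forces $\mathcal E_T\to\infty$.

## 3 Asymptotic Limits of UD-SGD

Assumptions 2.1–2.3 hold throughout. The lower bounds hold for **every** communication pattern, including adaptive ones. The upper bounds are stated for $\mathbf W_n=\mathbf J$, and Remark 2 covers other patterns.

**Independent Agents:** The additive structure of the CLT persists at the smaller scale.

**Theorem 3.1.**

(i) There are losses for which every independent sampler satisfies
$$\liminf_T\mathcal E_T\ge\frac1{12N^2}\sum_i\beta_i^2.$$

(ii) For all losses, some independent sampler satisfies
$$\limsup_T\mathcal E_T\le\frac{C\kappa^2d}{N^2}\sum_i\beta_i^2.$$

Thus no choice of individual strategies gives more than linear speedup in the worst case.

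**Coordinated Agents:** Coordination removes the sum but leaves its largest term.

**Theorem 3.2.**

(i) There are losses for which every sampler satisfies
$$\liminf_T\mathcal E_T\ge\frac1{12N^2}\sum_{i\le\min(d,N)}\beta_i^2.$$

(ii) There is a sampler, which sees the losses only through the gradients computed in (1), such that for all losses
$$\limsup_T\mathcal E_T\le\frac{C\kappa^2d}{N^2}\,\beta_1^2.$$

For fixed $d$ and $\kappa$, the minimax order is therefore $\max_i\beta_i^2/N^2$. Giving all the other agents unrestricted access, or even exact gradients, does not improve it.

The upper bound uses the idea of a balancing walk that preserves a fixed density, due to Liu, Sah and Sawhney [15] in the Gaussian case. We construct one density that all agents can preserve while changing their target distributions only slightly. A coupling then realizes all these changes in one simultaneous move along edges (Appendix B).

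**Impact of Shared Noise Directions:** In the hard instance for Theorem 3.2, the worst agent's noise has a direction that nobody else can offset. When directions are shared, the agents can pool their ability to move.

**Theorem 3.3.** Let $\sigma_i=\sigma$ for all $i$.

(i) Given sets $A_i$ with $\pi_i(A_i)\in[\frac14,\frac34]$, there are losses with $(\mathbf\Sigma_i)_{11}\ge\sigma^2/25$ for all $i$ such that every sampler satisfies
$$\liminf_T\mathcal E_T\ge\frac{c\sigma^2}{N^2}\max\Big\{1,\Big(\sum_i\frac1{b_i(A_i)}\Big)^{-2}\Big\}.$$

(ii) Suppose that an integer $M\ge1$ satisfies
$$\sum_i\min\{1,M/b_i\}\,\mathbf\Sigma_i\succeq120\,d^3\sigma^2\mathbf I.\tag{2}$$
Then the sampler of Theorem 3.2(ii) satisfies $\limsup_T\mathcal E_T\le C\kappa^2d\sigma^2M^2/N^2$.

Condition (2) can be met by a subset of well-connected agents, and then the other graphs do not affect the bound. It can also be met by many poorly connected agents, with $M$ far smaller than every $b_i$.

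**Remark 1.** If $N\ge d$ and $\beta_d$ is comparable to $\beta_1$, Theorem 3.2 is also sharp in $d$. If $\sigma_i$ bounds the Euclidean norm instead, the upper bounds in Theorems 3.1 and 3.2 gain a factor $d$, and the lower bounds are unchanged.

**Remark 2.** Let $e_n=\frac1N\sum_i\|\theta^i_n-\theta_n\|$. For any pattern with $e_n\to0$ almost surely, all three upper bounds hold after adding $C\kappa^2\limsup_T\frac1T\sum_{n\le T}\mathbb Ee_n^2/\gamma_n^2$.

## 4 A Worked Example

Let all agents have the same graph, target and noise bound $\sigma$. Suppose the bottleneck $b$ is attained by a set of mass in $[\frac14,\frac34]$. An example is the uniform cycle of even length $B\ge8$, for which $b=B/8$.

**Corollary 4.1.** For $d=1$ and fixed $\kappa$, the quantity $\sup_{\rm losses}\inf_{\rm samplers}\limsup_T\mathcal E_T/\sigma^2$ has the following order, uniformly in $N$ and the graph.

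| Samplers | All losses | Losses with every $\mathbf\Sigma_i\ge\sigma^2/25$ |
|---|---|---|
| Independent | $b^2/N$ | $b^2/N$ |
| Arbitrary | $b^2/N^2$ | $b^2/N^4+1/N^2$ |

*Proof.* Theorems 3.1 and 3.2 give the first column. Here the hard instance for Theorem 3.1 has variances at least $3\sigma^2/16$, which completes the first row. For the last entry, Theorem 3.3(i) gives the lower bound. If $N\ge3000$, then (2) holds with $M=\lceil3000b/N\rceil$. If $N<3000$, Theorem 3.2(ii) suffices. ∎

So the optimal speedup with nondegenerate noise is quartic until $N$ reaches order $b$. Beyond that point, walking costs only a constant factor over unrestricted access.

## 5 Conclusion

Optimal sampling reduces the mean-square error of UD-SGD from order $\gamma_n$ to order $\gamma_n^2$. At that scale, independent agents all contribute, coordinated agents are limited in the worst case by their worst member, and agents with shared noise directions can pool their bottlenecks. Efficient samplers that attain these bounds after a short transient remain to be found.

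## Appendix A: Proofs of the Lower Bounds

Put $z_n=(\theta_n-\theta^*)/\gamma_n$. Averaging (1) gives, for every doubly stochastic pattern,

$$z_{n+1}=(1+\lambda_n\gamma_n)z_n-\frac1N\sum_i\nabla F_i(\theta^i_n,X^i_n).\tag{3}$$

The next lemma says that a sequence which must keep moving, and rarely turns, cannot stay small.

**Lemma A.1.** Let square-integrable real variables satisfy $Y_{n+1}=Y_n+\phi_n+r_n$, with $\mathbb Er_n^2\le o(1)(1+\mathbb EY_n^2)$. Suppose that uniformly bounded variables $u_n$ and a number $\Lambda>0$ satisfy
$$u_n\phi_n\ge1,\qquad\limsup_T\frac1T\sum_{n\le T}\mathbb E|u_{n+1}-u_n|\le\Lambda.$$
Then $\ell:=\liminf_T\frac1T\sum_{n\le T}\mathbb EY_n^2\ge1/(3\Lambda^2)$.

*Proof.* Assume $\ell<\infty$ and take $T$ along a subsequence attaining it. Along this subsequence, $\frac1T\sum_{n\le T}\mathbb Er_n^2\to0$.

Let $\Psi(y)=\int_0^y(R^2-t^2)_+\,dt$. This function is Lipschitz and bounded in absolute value by $2R^3/3$. Since $\Psi'\ge0$ and the square is convex,
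$$u_n[\Psi(Y_n+\phi_n)-\Psi(Y_n)]\ge\int_0^1\Psi'(Y_n+t\phi_n)\,dt\ge R^2-\tfrac12Y_n^2-\tfrac12(Y_{n+1}-r_n)^2.$$
Sum over $1\le n<T$. Replacing $Y_n+\phi_n$ by $Y_{n+1}$ and summing by parts bounds the left side by
$$\tfrac23R^3\sum_{n<T}|u_{n+1}-u_n|+O\Big(1+\sum_{n<T}|r_n|\Big).$$
Taking expectations and dividing by $T$ gives $\ell\ge R^2-\frac23R^3\Lambda$. Choose $R=1/\Lambda$. ∎

All hard instances have the form $F_i(\theta,v)=\frac\mu2\|\theta\|^2+\langle g_i(v),\theta\rangle$, with $g_i$ centered under $\pi_i$. Then $\theta^*=0$, and by (3) the vector $Y_n=-Nz_n$ obeys

$$Y_{n+1}=(1+\varepsilon_n)Y_n+Z(X_n),\qquad\varepsilon_n=(\lambda_n-\mu)\gamma_n\to0.\tag{4}$$

For a set $A_i$, write $\varphi_i=\mathbf 1_{A_i}-\pi_i(A_i)$. The variable $u_n=1/\varphi_i(X^i_n)$ changes only when agent $i$ crosses the cut, and then by $1/(\pi_i(A_i)\pi_i(A_i^c))$. Every crossing begins or ends in $\partial A_i$, so the expected long-run crossing rate is at most $2\pi_i(\partial A_i)$. For increments $\phi_n=\varphi_i(X^i_n)$, Lemma A.1 therefore applies with $\Lambda=2/b_i(A_i)$ and gives $b_i(A_i)^2/12$.

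**Proof of Theorem 3.2(i).** Let $A_i$ attain $b_i$. For $i\le\min(d,N)$, let $g_i$ equal $\sigma_i\varphi_i$ in coordinate $i$. Set all other entries to zero. Apply the preceding bound to each of these coordinates of (4) and add. ∎

**Proof of Theorem 3.1(i).** With the same sets, let every $g_i$ equal $\sigma_i\varphi_i$ in the first coordinate and zero elsewhere. By linearity, the first coordinate of $Y_n-\mathbb EY_n$ is $\sum_i\sigma_iY^i_n$, where the $Y^i_n$ are centered, independent across agents, and satisfy
$$Y^i_{n+1}=Y^i_n+\varphi_i(X^i_n)+\big(\varepsilon_nY^i_n-\mathbb E\varphi_i(X^i_n)\big).$$
Since $\mathbb E\varphi_i(X^i_n)\to0$, Lemma A.1 applies to each $Y^i$. Finally, $\mathbb E\|Y_n\|^2\ge\sum_i\sigma_i^2\,\mathbb E(Y^i_n)^2$. ∎

**Proof of Theorem 3.3(i).** Use the given sets and only the first coordinate. Put $g_i=\sigma\varphi_i$ for $i\ge2$, and $g_1=\alpha\sigma\varphi_1$ with $\alpha\in[\frac12,1]$. Every variance is at least $3\sigma^2/64\ge\sigma^2/25$.

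Modulo the integers, $Z/\sigma$ has two possible values, determined by whether $x_1\in A_1$. Each is affine in $\alpha$, with slope of absolute value in $[\frac14,\frac34]$. So each is within $1/40$ of an integer on a set of $\alpha$ of measure at most $1/5$. As $2/5<1/2$, some $\alpha$ gives $|Z(x)|\ge\sigma/40$ for all $x$.

Take $u_n=40\operatorname{sgn}Z(X_n)/\sigma$. It changes at most once per step, and only when some agent crosses its cut. Lemma A.1 applies to (4) with
$$\Lambda=\frac{80}\sigma\min\Big\{1,\sum_i\frac1{b_i(A_i)}\Big\}.\qquad∎$$

## Appendix B: Balancing All Agents Simultaneously

A *balanced process of size $R$* is a stationary sequence $(S_n,X_n)$ such that $X_n$ is a joint walk and
$$X^i_n\sim\pi_i,\qquad S_{n+1}=S_n+Z(X_n),\qquad\mathbb E\|S_n\|^2\le R.$$
It need not be ergodic. This appendix does not use rationality of $\pi_i$.

**Proposition B.1.** There is a balanced process of size $Cd\beta_1^2$.

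### B.1 Moving a distribution in one step

**Lemma B.2.** Let $\nu,\nu'$ be distributions on $\mathcal X_i$ with $\nu\ge\pi_i/2$ and $|\nu'-\nu|\le\pi_i/(4b_i)$ pointwise. Then they have a coupling supported on equal or adjacent vertices.

*Proof.* By the weighted form of Hall's theorem, it suffices that $\nu'(A)\le\nu(A\cup\partial A)$ for all $A$. Indeed,
$$\nu'(A)-\nu(A)\le\frac{\min\{\pi_i(A),\pi_i(A^c)\}}{4b_i}\le\frac{\pi_i(A)\pi_i(A^c)}{2b_i}\le\frac{\pi_i(\partial A)}2\le\nu(\partial A).\qquad∎$$

We always take the coupling of least Euclidean norm, which is a measurable choice.

### B.2 A density that every agent can preserve

**Lemma B.3.** There are a positive density $\rho$ on $\mathbb R^d$ with second moment at most $Cd\beta_1^2$, and distributions $k_i^\pm(\cdot\mid s)$ on $\mathcal X_i$, such that
$$\rho(s)\,k_i^+(v\mid s)=\rho(s+g_i(v))\,k_i^-(v\mid s+g_i(v)),\tag{5}$$
$$\int\rho(s)k_i^+(v\mid s)\,ds=\pi_i(v),\qquad|k_i^\pm(v\mid s)-\pi_i(v)|\le\frac{\pi_i(v)}{8b_i}.\tag{6}$$

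*Proof.* **Step 1: the density.** Let $w(t)=\sinh((1-|t|)_+)$. As distributions, $w-w''=2\cosh(1)\delta_0-\delta_1-\delta_{-1}$. Hence
$$h(x):=\frac12\int w(t)e^{\mathrm ixt}dt=\frac{\cosh1-\cos x}{1+x^2}>0.$$
For $k\ge1$, the quantity $(1+x^2)|h^{(k)}(x)|$ is at most half the total variation of
$$(1-\partial_t^2)(t^kw)=t^k(w-w'')-2kt^{k-1}w'-k(k-1)t^{k-2}w.$$
On $[-1,1]$ we have $|w'|\le\cosh1$ and $w\le(1-|t|)\sinh1$. The bound is therefore at most
$$1+2\cosh1+\sinh1<10(\cosh1-1).$$
So $|h^{(k)}|\le10h$, and Leibniz's rule gives $|(h^2)^{(k)}|\le20^kh^2$.

Set $\epsilon=1/(40\beta_1)$ and $\rho(s)\propto\prod_{j=1}^dh(\epsilon s_j/20)^2$. Then $|\partial^\alpha\rho|\le\epsilon^{|\alpha|}\rho$ for every multi-index $\alpha$. Since $h^2=O(x^{-4})$, the second moment is at most $Cd\beta_1^2$.

**Step 2: the kernels.** Consider the Banach space of smooth functions with finite norm
$$\|u\|_*=\sup_{\alpha,s}\frac{|\partial^\alpha u(s)|}{\epsilon^{|\alpha|}\rho(s)}.$$
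Here $\|\rho\|_*=1$. Fix $i$. The operator $\mathsf D_v=g_i(v)\cdot\nabla$ has norm at most $\delta:=1/(40b_i)\le1/20$. By Taylor's theorem, $\mathsf T_v=e^{-\mathsf D_v}$ maps $u$ to $u(\cdot-g_i(v))$. Define
$$\mathsf A_v=\int_0^1e^{-t\mathsf D_v}dt,\qquad\mathsf B=\sum_v\pi_i(v)\mathsf A_v^{-1},\qquad r_v=\mathsf A_v^{-1}\mathsf B^{-1}\rho.$$
We have $\|\mathsf A_v-I\|\le\delta$. Neumann series show that the inverses exist, and that $\mathsf A_v^{-1}$ and $\mathsf B^{-1}$ are within $\delta/(1-2\delta)$ of $I$. The same bound holds for $\mathsf T_v$. Thus
$$|r_v-\rho|\le5\delta\rho,\qquad|\mathsf T_vr_v-\rho|\le5\delta\rho.$$

By construction, $\sum_v\pi_i(v)r_v=\rho$. Since $\mathsf T_v-I=-\mathsf D_v\mathsf A_v$ and $g_i$ is centered,
$$\sum_v\pi_i(v)(\mathsf T_v-I)r_v=-\sum_v\pi_i(v)\mathsf D_v\mathsf B^{-1}\rho=0.$$
Therefore $k_i^+=\pi_i(v)r_v/\rho$ and $k_i^-=\pi_i(v)\mathsf T_vr_v/\rho$ are probability distributions. They satisfy (5) and the inequality in (6).

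Finally, $\mathsf A_v$ is an average of translations, so it preserves integrals. Hence so do $\mathsf A_v^{-1}$, $\mathsf B$ and $\mathsf B^{-1}$, and $\int r_v=1$. ∎

### B.3 Proof of Proposition B.1

Define two distributions on $\prod_i\mathcal X_i$ by drawing the agents in increasing and in decreasing order:
$$\nu_s^+(x)=\prod_ik_i^+\Big(x_i\,\Big|\,s+\sum_{j<i}g_j(x_j)\Big),\qquad\nu_s^-(x)=\prod_ik_i^-\Big(x_i\,\Big|\,s-\sum_{j>i}g_j(x_j)\Big).$$
Applying (5) once for each agent gives
$$\rho(s)\,\nu_s^+(x)=\rho(s+Z(x))\,\nu^-_{s+Z(x)}(x).\tag{7}$$

We next couple $\nu_s^-$ and $\nu_s^+$ within one step of a joint walk. Draw independent vertices $\tilde x_i\sim\pi_i$ and independent fair signs. Construct $x^+$ in the order $i=1,\dots,N$, writing $k$ for the conditional law that $\nu_s^+$ prescribes given $x^+_{<i}$.

- If agent $i$'s sign is negative, set $x_i^+=\tilde x_i$.
- If it is positive, move $\tilde x_i$ by the coupling from $\pi_i$ to $2k-\pi_i$. This coupling exists by (6) and Lemma B.2.

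Agent $i$'s vertex and sign are independent of $x^+_{<i}$. So the conditional law of $x_i^+$ is $\frac12\pi_i+\frac12(2k-\pi_i)=k$, and $x^+\sim\nu_s^+$.

Construct $x^-\sim\nu_s^-$ from the *same* vertices and signs, in decreasing order, moving only the agents with negative sign. For every $i$, one of $x_i^-,x_i^+$ equals $\tilde x_i$, and the other is equal or adjacent to it. This is the required coupling.

Now start $(S_0,X_0)$ with density $\rho(s)\nu_s^+(x)$. Set $S_{n+1}=S_n+Z(X_n)$. By (7), the pair $(S_{n+1},X_n)$ has density $\rho(s)\nu_s^-(x)$. Draw $X_{n+1}$ as $x^+$ conditioned on $x^-=X_n$, in the coupling at $s=S_{n+1}$. This restores the density $\rho(s)\nu_s^+(x)$, so the Markov chain is stationary.

By (5), each intermediate sum $S_n+\sum_{j<i}g_j(X^j_n)$ has density $\rho$. Thus $X^i_n\sim\pi_i$ by (6). ∎

## Appendix C: Pooling the Bottlenecks

**Proposition C.1.** Under (2), there is a balanced process of size $Cd\sigma^2M^2$.

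*Proof.* We confine each agent to a random path of length $2M$, make the total mean noise on these paths exactly zero, and apply Proposition B.1 to the paths.

**Step 1: random paths.** Put $t_i=\min\{1,M/b_i\}$. Agent $i$ draws a uniform coordinate $j_i\in[d]$. Given $j_i$, Lemma B.2 lets us join the distributions
$$\pi_i(v)\Big(1+\frac{k\,t_i}{4M\sigma}\,g_i(v)_{j_i}\Big),\qquad k=-M,\dots,M,$$
into a random walk $v_{i,-M},\dots,v_{i,M}$. The average of these distributions is $\pi_i$. Define
$$m_i=\frac1{2M+1}\sum_kg_i(v_{i,k}),\qquad\mathbf B_i=\frac1{2M+1}\sum_k\frac kM\,g_i(v_{i,k})\,\mathbf e_{j_i}^T.$$
Both have norm at most $\sigma$, and
$$\mathbb Em_i=0,\qquad\mathbb E\mathbf B_i=\frac{M+1}{12Md\sigma}\,t_i\mathbf\Sigma_i.$$
With $D=2d^2$, condition (2) gives $\bar{\mathbf B}:=\sum_i\mathbb E\mathbf B_i\succeq5D\sigma\mathbf I$.

**Step 2: fixing most paths.** We use the extreme-point argument behind the Shapley–Folkman lemma. Consider all tuples $(q_i)$ of distributions on coordinate–path pairs such that
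$$\sum_i\mathbb E_{q_i}m_i=0,\qquad\sum_i\mathbb E_{q_i}\mathbf B_i=\bar{\mathbf B}.$$
This polytope contains the tuple of laws from Step 1. Write that tuple as a mixture of extreme points, and draw one of them accordingly.

An extreme point has at most $N+d+d^2$ positive entries. So all but at most $D$ of the $q_i$ are point masses. Call the agents with point masses *fixed*, and let $\mathbf B'$ be the sum of their $\mathbf B_i$. Then $\|\mathbf B'-\bar{\mathbf B}\|\le D\sigma$, so $\|(\mathbf B')^{-1}\|\le1/(4D\sigma)$.

**Step 3: cancelling the remainder.** Draw the other agents' pairs from their $q_i$. Given the extreme point, $\sum_im_i$ has mean zero and norm at most $2D\sigma$. Hence
$$\xi=-(\mathbf B')^{-1}\sum_im_i$$
has conditional mean zero and $\|\xi\|\le1/2$.

Give each fixed agent the weights $p_i(k)=(1+\xi_{j_i}k/M)/(2M+1)$, and give the others uniform weights. Then
$$\sum_i\sum_kp_i(k)g_i(v_{i,k})=\sum_im_i+\mathbf B'\xi=0.\tag{8}$$
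The extreme point determines the fixed agents' paths, and $\xi$ has conditional mean zero. Therefore, for every agent,
$$\mathbb E\sum_kp_i(k)\mathbf 1\{v_{i,k}=v\}=\pi_i(v).\tag{9}$$

**Step 4: balancing on the paths.** The path graph $\{-M,\dots,M\}$ with weights $p_i$ has bottleneck at most $(2M+1)/2$. After centering under $p_i$, the noise $k\mapsto g_i(v_{i,k})$ has $\ell_1$ norm at most $2\sigma$. By (8), centering does not change the total noise.

For each of the finitely many outcomes, Proposition B.1 gives a process of size $Cd\sigma^2M^2$ on the paths. Map it to the data graphs by $k\mapsto v_{i,k}$. The mixture over outcomes is stationary, and by (9) its marginals are $\pi_i$. ∎

## Appendix D: From Balanced Processes to Tours

Fix $x^\circ\in\prod_i\mathcal X_i$. A finite joint walk of length $m$ is *exact* if each agent $i$ visits each $v$ exactly $m\pi_i(v)$ times. Its total noise is then zero. A *tour* is an exact walk $x_0,\dots,x_{m-1}$ that starts and ends at $x^\circ$. Its *cost* is
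$$\frac1m\sum_{n<m}\Big\|\sum_{t<n}Z(x_t)\Big\|^2.$$
Repeating a tour preserves its cost. Any two configurations can be joined by an exact walk: each agent passes through all its vertices and waits until its counts are correct for a large common $m$.

**Lemma D.1.** A balanced process of size $R>0$ yields a tour of cost less than $5R$.

*Proof.* By Birkhoff's theorem, almost every trajectory has:

- limiting visit frequencies $p$, with $\mathbb Ep=(\pi_i)_i$;
- a limit $Q$ of $\frac1T\sum_{n<T}\|S_n-S_0\|^2$, with $\mathbb EQ\le4R$;
- a positive limiting frequency of visits to every dyadic cube containing $S_0$.

The last property holds because the conditional probability of an event given the invariant $\sigma$-field is positive almost surely on that event.

The mean of an integrable random vector lies in the convex hull of any set that contains the vector almost surely. So there are finitely many such trajectories and positive weights $\alpha_j$ summing to one, with $\sum_j\alpha_jp^{(j)}=(\pi_i)_i$ and $\sum_j\alpha_jQ^{(j)}\le4R$.

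Let $T\to\infty$. A set of times with positive density has gaps $o(T)$ up to time $T$. We can therefore cut trajectory $j$ after $\alpha_jT+o(T)$ steps with total noise $o(1)$. Join the pieces to $x^\circ$ by exact walks of bounded length. The result is a closed walk with:

- length $T+o(T)$ and counts $T\pi_i(v)+o(T)$;
- total noise $o(1)$;
- mean squared partial sum at most $4R+o(1)$.

It remains to correct the counts. Choose a number $\ell=o(T)$ of extra steps such that $\ell\to\infty$, the count errors are $o(\ell)$, and the final length is a common denominator of all $\pi_i(v)$. The missing counts $n_i(v)=(1+o(1))\ell\pi_i(v)$ are integers that sum to $\ell$ for each agent. They satisfy $\sum_{i,v}n_i(v)g_i(v)=o(1)$.

Let $K=\lfloor\varepsilon\ell\rfloor$ for a sufficiently small fixed $\varepsilon>0$. Agent $i$ performs $K$ rounds of a fixed closed walk from $x_i^\circ$ through all its vertices. In round $k$, it waits so that $v$ receives
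$$\lfloor kn_i(v)/K\rfloor-\lfloor(k-1)n_i(v)/K\rfloor$$
visits. Rounds have bounded length, so after $t$ extra steps its added counts are $(t/\ell)n_i(v)+O(1)$. The partial sums thus stay bounded during these $o(T)$ steps. We obtain a tour of cost at most $4R+o(1)$. ∎

Together, Proposition B.1 and Lemma D.1 give the colorful Steinitz lemma for walks: some tour has cost at most $Cd\max_i\beta_i^2$.

## Appendix E: Proofs of the Upper Bounds

Let $\Delta_n=\sum_{t<n}Z(X_t)$. Controlling SGD through these partial sums follows the approach of [8].

**Lemma E.1.** Suppose that, for a fixed $m$, every block $[km,(k+1)m)$ of the sampler is exact. Then
$$\limsup_T\mathcal E_T\le C\kappa^2\limsup_T\frac1T\sum_{n\le T}\mathbb E\Big[\frac{\|\Delta_n\|^2}{N^2}+\frac{e_n^2}{\gamma_n^2}\Big].$$
Moreover, $\theta^i_n\to\theta^*$ for all $i$ on every trajectory with $e_n\to0$.

*Proof.* Put $y_n=z_n+\Delta_n/N$ and
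$$G_n(u)=\frac1N\sum_i\big[\nabla F_i(\theta^*+u,X^i_n)-\nabla F_i(\theta^*,X^i_n)\big].$$
For large $n$, equation (3) and Lipschitz continuity give
$$y_{n+1}=y_n+\lambda_n\gamma_ny_n-G_n(\gamma_ny_n)+\gamma_n\zeta_n,\qquad\|\zeta_n\|\le2L\Big(\frac{\|\Delta_n\|}N+\frac{e_n}{\gamma_n}\Big).$$

Let $n=km$, and let $H_k^2$ be the mean of $\|\zeta_t\|^2$ over the block starting at $n$. Within the block,
$$\gamma_t=\gamma_n+O(\gamma_n^2),\qquad\|y_t-y_n\|=O(\gamma_n)(\|y_n\|+H_k),\tag{10}$$
with deterministic implied constants. Exactness gives $\sum_tG_t(u)=m\nabla f(\theta^*+u)$. Hence
$$y_{n+m}=y_n+\gamma_n\sum_t(\lambda_ty_n+\zeta_t)-m\nabla f(\theta^*+\gamma_ny_n)+O(\gamma_n^2)(\|y_n\|+H_k).$$
Square this identity. Use strong convexity, $\lambda_t\le\mu/2$, and $2\|y_n\|H_k\le\frac\mu8\|y_n\|^2+\frac8\mu H_k^2$. For all large $k$,
$$\|y_{n+m}\|^2\le\big(1-\tfrac34\mu m\gamma_n\big)\|y_n\|^2+\tfrac9\mu m\gamma_nH_k^2.\tag{11}$$
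Divide by $\gamma_n$, use $\gamma_n^{-1}\le\gamma_{n-m}^{-1}+m\mu/2$, and telescope:
$$\sum_{k\le K}\|y_{km}\|^2\le\frac{36}{\mu^2}\sum_{k\le K}H_k^2+O(1).$$
With (10) and $z_n=y_n-\Delta_n/N$, this proves the first claim.

Exactness also makes $\Delta_n$ bounded. If $e_n\to0$, then $\gamma_{km}H_k\to0$. Multiplying (11) by $\gamma_n^2$ and using $\sum_k\gamma_{km}=\infty$ gives $\gamma_{km}y_{km}\to0$. By (10), $\theta_n\to\theta^*$, which proves the second claim. ∎

For $\mathbf W_n=\mathbf J$, we have $e_n=0$ for $n\ge1$. Keeping the $e_n$ term in the proofs below gives Remark 2.

**Proof of Theorem 3.1(ii).** Apply Proposition B.1 and Lemma D.1 to each agent alone. Agent $i$ repeats its tour, of cost at most $Cd\beta_i^2$, from an independent uniformly random phase. This is an independent sampler, and its blocks are exact when $m$ is a common multiple of the tour lengths.

Agent $i$'s contribution to $\Delta_n$ is the difference of two identically distributed partial sums of its tour. It has mean zero and second moment at most four times the cost. Thus $\mathbb E\|\Delta_n\|^2\le Cd\sum_i\beta_i^2$, and Lemma E.1 applies. ∎

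**Proof of Theorems 3.2(ii) and 3.3(ii).** The centered tables $g=(g_i(v))$ with $\|g_i(v)\|_1\le\sigma_i$ form a compact set, and the cost of a fixed tour is continuous in $g$. By Proposition B.1, Lemma D.1 and compactness, some finite menu contains a tour of cost at most $Cd\beta_1^2$ for every such table.

In the setting of Theorem 3.3, the tables satisfying (2) also form a compact set for each $M\le\lceil\max_ib_i\rceil$. Larger $M$ give no new tables. By Proposition C.1 and Lemma D.1, finitely many more tours cover these sets at cost $Cd\sigma^2M^2$. By repetition, give all tours a common length $m$.

The sampler starts by repeating any tour in the menu. After blocks $1,2,4,\dots$, it forms a table $\hat g$ from the latest gradient computed at each vertex, centered under $\pi_i$. It then switches to a menu tour of least cost for $\hat g$.

All blocks are exact, so Lemma E.1 gives $\theta^i_n\to\theta^*$, and hence $\hat g\to g$. The true cost of the selected tour therefore tends to the least true cost in the menu. Since $\Delta_{km}=0$, the averages $\frac1T\sum_{n\le T}\|\Delta_n\|^2$ have the same limit. Bounded convergence and Lemma E.1 give both bounds. ∎

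## Appendix F: Limitations

1. The upper bounds show what is attainable. We do not bound the length of the tours, the work needed to find them, or the transient period.
2. The error criterion averages the squared errors of the iterates. The lower bounds make no claim about Polyak–Ruppert averages or iterates read only at selected times.
3. Theorems 3.1 and 3.2 match up to a factor $C\kappa^2d$. The two parts of Theorem 3.3 match in the setting of Corollary 4.1, but need not match for arbitrary unequal graphs. The upper bounds assume that $f$ is globally strongly convex.
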